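# Random Stepsizes Beat the Best Exponent of Deterministic Nonnegative Schedules for SVRG and SARAH on Convex Finite Sums

Claude

*Autonomous unpublished manuscript*

**Abstract** Stepsize rules for stochastic variance reduced methods are usually compared with the best-tuned constant stepsize. We use a stronger benchmark: the best nonnegative stepsize schedule, fixed in advance as an arbitrary function of the outer and inner iteration counters. Consider an average of $n\ge2$ convex $L$-smooth functions, initial distance $R$ to a minimizer, and $M$ passes over the data. We prove that no such schedule gives SVRG or SARAH a worst-case expected last-iterate error $O(LR^2/(nM^p))$ with $p>\log_2(1+\sqrt2)\approx1.2716$. We construct random stepsizes with which both methods, otherwise unchanged, have expected error $O(LR^2/(nM^{1.28}))$ up to powers of $\log n$, once $M$ exceeds a multiple of $\log^2n$. For strongly convex objectives with condition number $\kappa$, this gives gradient complexity $\tilde O(n+n^{7/32}\kappa^{25/32})$ without momentum. A version that uses a secant estimate of the Lipschitz constant and discards unsuccessful trials has the same expected complexity, up to logarithms, and needs no problem constants.

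**Keywords** stochastic variance reduced methods · random stepsize · silver exponent · lower bound

## 1 Introduction

Many large learning problems take the form

$$\min_{w\in\mathbb R^d}F(w)=\frac1n\sum_{i=1}^nf_i(w),\tag{1.1}$$

where each $f_i$ is convex with an $L$-Lipschitz gradient. SVRG [1] and SARAH [2] solve (1.1) by alternating a full gradient with many cheap stochastic steps. If $F$ is $\mu$-strongly convex and $\kappa=L/\mu$, a well-chosen constant stepsize gives complexity $O((n+\kappa)\log(1/\epsilon))$.

Several works choose the stepsize automatically, using Barzilai–Borwein quotients [3, 4] or AdaGrad [5]. Liu, Han and Guo [6] use $\eta_t^k=1/(m^{h}L_k)$. Here $m$ is the epoch length, $L_k$ averages local Lipschitz estimates, and $h$ depends on the outer and inner counters $k,t$. They observe that this sometimes outperforms the best constant stepsize, and they leave open the best dependence on $(k,t)$. We ask how good any function of $(k,t)$ can be, and whether a stepsize rule can beat all of them.

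For gradient descent with exact gradients, much is known. The silver schedule [7] has error $O(N^{-p_{\rm sil}})$ after $N$ steps, where $p_{\rm sil}=\log_2(1+\sqrt2)$. Following [10, 11], this exponent was shown to be optimal for deterministic schedules [12, 13]. Adaptive stepsizes [14] and random stepsizes [15, 16, 17] exceed it, reaching about $1.35$ in [17]. Applied to (1.1), these methods spend a full pass on every step and gain nothing from the finite-sum structure. Long steps have also been studied under bounded gradient noise [18, 19]. In SVRG and SARAH the difficulty is that the noise grows with the distance travelled, and long steps amplify it.

Our contributions are as follows. Write $R$ for the initial distance to a minimizer and $M$ for the number of passes.

1) We give random stepsizes, depending only on $n,L,M$, for which
$$E[F(\tilde w)-F(w_*)]=O\Big(\frac{LR^2}{n}\Big(\frac{\ell_n}{M}\Big)^{1.28}\Big)$$
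whenever $M$ is at least a constant times $\ell_n$. Here $\ell_n=\log^2n$ for SVRG and $\ell_n=\log n$ for SARAH (Theorems 2 and 3).

2) For strongly convex $F$, we obtain expected complexity $\tilde O(n+n^{7/32}\kappa^{25/32})$. If failed trials may be discarded, neither $L$ nor $\mu$ is needed (Theorem 4).

3) For every $p>p_{\rm sil}$, every deterministic nonnegative schedule has worst-case expected last-iterate error $\Omega(LR^2/(nM^p))$ on convex problems. Epoch lengths and stochastic steps may be arbitrarily long (Theorem 5).

Results 1 and 3 separate random stepsizes from all tuned schedules by a power of $M$, up to powers of $\log n$. That power is small, and we make no claim about practical speed. Our exponent is below that of [17], but the factor $1/n$ makes our bound smaller for $M\le n^{13}$, up to logarithms. Methods with momentum, such as Katyusha [20], remain faster.

Section 2 gives the background. Section 3 constructs and analyzes the stepsizes. Section 4 proves the lower bound, and Section 5 concludes.

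## 2 Background

### 2.1 The SVRG and SARAH Methods

We use both methods with the last inner iterate as the next snapshot, which is option I in [6].

**Algorithm 2.1** SVRG and SARAH

> **Parameters:** initial point $\tilde w_0$, epoch lengths $m_k\ge1$, stepsizes $\eta_t^k\ge0$.
>
> For $k=0,1,\dots$:
> 1. Set $w_0=\tilde w_k$, $v_0=\nabla F(w_0)$ and $w_1=w_0-\eta_0^kv_0$.
> 2. For $t=1,\dots,m_k-1$, draw $i_t$ uniformly and independently, and set $w_{t+1}=w_t-\eta_t^kv_t$, where
>    - SVRG: $v_t=\nabla f_{i_t}(w_t)-\nabla f_{i_t}(w_0)+v_0$;
>    - SARAH: $v_t=\nabla f_{i_t}(w_t)-\nabla f_{i_t}(w_{t-1})+v_{t-1}$.
> 3. Set $\tilde w_{k+1}=w_{m_k}$.
>
> **Output:** the last snapshot $\tilde w$.

A *schedule* is a finite list of epoch lengths and stepsizes, fixed before the run. A *random schedule* is drawn before the run, independently of the indices $i_t$. The number of *passes* is $\sum_k(1+m_k/n)$, so $M$ passes use at most $2nM$ component gradients. An epoch of length one is an exact gradient step.

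### 2.2 Local Estimation of the Lipschitz Constant

For distinct points $x,x'$, the estimate used in [6] is

$$\Lambda=\|\nabla F(x)-\nabla F(x')\|/\|x-x'\|.\tag{2.1}$$

If $F$ is $\mu$-strongly convex, then $\mu\le\Lambda\le L$.

### 2.3 Long Steps in Gradient Descent

Section 4 uses the following result of Ye and Liu.

**Theorem 1** ([12, Lemma 2.4]) *For every $c>1$ there is $a\ge2$ with the following property. In any finite list of nonnegative stepsizes, select $k\ge0$ entries $b_1,\dots,b_k>2$, in order. Let $s_1,\dots,s_{k+1}$ be the sums of the other entries before, between and after them. Then the last iterate $x_N$ of gradient descent satisfies*

$$\sup\frac{f(x_N)-f(x_*)}{\|x_0-x_*\|^2}\ge\frac1{8(1+s_{k+1})}\prod_{i=1}^k\Big[\frac{b_i-2}{c(a+s_i)}\Big]^2.$$

*The supremum is over all dimensions, convex $1$-smooth functions $f$, minimizers $x_*$ and initial points $x_0\neq x_*$.*

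## 3 The Random Stepsize

**Assumption 1** *We have $n\ge2$. Each $f_i$ is convex with an $L$-Lipschitz gradient, and $F$ has a minimizer $w_*$.*

Throughout, $\theta=25/32=1/1.28$, $R=\|\tilde w_0-w_*\|$, and $\log$ has base 2. For $A\ge0$ define

$$\Psi_A(w;u)=2A(F(w)-F(u))+A^2\|\nabla F(w)\|^2+\|w-u\|^2.$$

Consider a schedule, possibly random, that maps $z$ to $y$. It *advances $A$ to $C$* if $E\Psi_C(y;u)\le\Psi_A(z;u)$ for all fixed $z,u$. It has *reach* $C$ if it advances $0$ to $C$. Advances compose, by conditioning.

Inequalities of this type are classical for gradient flows [21]. For exact gradients, they are related to the composition rules of [8, 9] and to their proximal version [22].

Given the starting point $z$, write

$$g=\nabla F(z),\qquad\gamma=\|g\|^2,\qquad\varphi(w)=F(w)-F(z)-\langle g,w-z\rangle\ge0.$$

For $C=A+T$, direct expansion gives

$$E\Psi_C(y;u)-\Psi_A(z;u)=2C\alpha-C^2D+\rho,\tag{3.1}$$

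where

$$\alpha=EF(y)-F(z)+T\gamma,\qquad D=\gamma-E\|\nabla F(y)\|^2,$$
$$\rho=2T(F(z)-F(u))+E\|y-u\|^2-\|z-u\|^2-T^2\gamma.$$

**Lemma 1** *An exact gradient step of size $\eta\le1/L$ advances any $A\ge0$ to $A+\eta$.*

*Proof* Cocoercivity gives $D\ge0$. Let $g^+=\nabla F(y)$. Smoothness and convexity give

$$F(z)-F(y)\ge\eta\langle g^+,g\rangle+\tfrac1{2L}\|g-g^+\|^2\ge\tfrac\eta2(\gamma+\|g^+\|^2).\tag{3.2}$$

Hence $\alpha\le\eta D/2$. Convexity gives $\rho\le0$, so (3.1) is at most $C(\eta-C)D\le0$. ∎

The next lemma analyzes a long exact step. It allows a comparison point $p$ that need not lie on the trajectory.

**Lemma 2** *Let $A,S\ge0$, $B>0$, $T=S+B$ and $C=A+T$. Let $y$ be the output of a schedule of reach $B$ started at $z-Sg$, and put $\xi=Ey-z+Tg$. For $0\le\tau\le S$ and any fixed point $p=z-\tau g+\zeta$, put $\Theta=(A+\tau)B-(S-\tau)C$. Then, for every $u$,*

$$E\Psi_C(y;u)-\Psi_A(z;u)\le\frac{A+S}{T-\tau}\Big[2C\varphi(p)-2(A+\tau)E\varphi(y)+\frac{2C}B\langle\xi,\zeta\rangle-\frac\Theta{B^2}\|\xi\|^2\Big].$$

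*Proof* The reach property states that

$$2B(EF(y)-F(u))+B^2(\gamma-D)+E\|y-u\|^2\le\|z-Sg-u\|^2.\tag{3.3}$$

By convexity, the right side is at most $\|z-u\|^2-2S(F(z)-F(u))+S^2\gamma$. Thus $\rho\le B^2D-2B\alpha$, and (3.1) is at most

$$(A+S)[2\alpha-(C+B)D].\tag{3.4}$$

Here $\alpha=E\varphi(y)+\langle g,\xi\rangle$.

Apply (3.3) with $u=p$ and with $u=Ey$. Using $E\|y-u\|^2\ge\|Ey-u\|^2$ and $\varphi(Ey)\le E\varphi(y)$, we get

$$2B(E\varphi(y)-\varphi(p))+\|\xi\|^2-2\langle\xi,\zeta\rangle-2(S-\tau)\langle g,\xi\rangle\le B^2D,$$
$$2B\langle g,\xi\rangle-\|\xi\|^2\le B^2D.$$

Multiply these by $\lambda_0=C/(B(T-\tau))$ and $\lambda_1=(1+(S-\tau)\lambda_0)/B$, respectively, and add. The weights are positive and satisfy

$$\lambda_0+\lambda_1=\frac{C+B}{B^2},\qquad\lambda_0-\lambda_1=\frac\Theta{B^2(T-\tau)}.$$

The coefficient of $\langle g,\xi\rangle$ in the sum is $2$. Substituting the resulting lower bound on $(C+B)D$ into (3.4) proves the claim. ∎

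Taking $p=z$ shows that the long step followed by the schedule advances $A$ to $C$ whenever $SC\le AB$. With $A=B$, this allows $C=(1+\sqrt2)A$, which is the silver recursion.

To do better, we toss a coin. One branch takes a step that violates $SC\le AB$. The other branch first makes a short, cautious move, and the mean endpoint of that move serves as the comparison point for the first branch. Comparing different branches of a random schedule also appears, for exact gradients, in [16].

Sections 3.1 and 3.2 construct a deterministic *base schedule* of any reach $H\le n/L$. Algorithm 3.1 combines these.

**Algorithm 3.1** Draw the random schedule $\mathrm{RS}(H)$

> If $H\le n/L$, return the base schedule of reach $H$. Otherwise set $A=H/2.5$ and return $\mathrm{RS}(A)$ followed by:
>
> - with probability $0.7$: an exact step $0.475A$, then $\mathrm{RS}(1.025A)$;
> - with probability $0.3$: an exact step $0.02A$, then $\mathrm{RS}(0.06A)$, then an exact step $0.428A$, then $\mathrm{RS}(0.992A)$.
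>
> All draws are independent.

**Lemma 3** *The schedule $\mathrm{RS}(H)$ has reach $H$. For $H\ge n/L$, it contains $O((LH/n)^\theta)$ base schedules and additional exact steps in expectation.*

*Proof* We use induction on the recursion depth. Let $z$ be the output of $\mathrm{RS}(A)$. We show that the random continuation advances $A$ to $2.5A$.

In the second branch, let $y'$ be the output of $\mathrm{RS}(0.06A)$. Put $p=Ey'$ and $\zeta=p-z+0.08Ag$. Lemma 2, with comparison point $z$ and $\Theta=0.0384A^2$, gives

$$E\Psi_{1.08A}(y';u)-\Psi_A(z;u)\le-25.5A\,E\varphi(y')-136\|\zeta\|^2\le-25.5A\,\varphi(p)-136\|\zeta\|^2.$$

The rest of this branch advances $1.08A$ to $2.5A$, because $0.428\cdot2.5\le1.08\cdot0.992$.

In the first branch, apply Lemma 2 with this point $p$ and $\tau=0.08A$. Then $\Theta=0.1195A^2>0$. Maximizing over $\xi$ gives

$$E\Psi_{2.5A}(y;u)-\Psi_A(z;u)\le\frac{1.475}{1.42}\Big[5A\varphi(p)+\frac{6.25}{0.1195}\|\zeta\|^2\Big]\le5.2A\,\varphi(p)+55\|\zeta\|^2.$$

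Since $0.7\cdot5.2<0.3\cdot25.5$ and $0.7\cdot55<0.3\cdot136$, the average increment over the two branches is nonpositive.

For the count, note that $1.025^\theta<1.0195$, $0.06^\theta<0.1111$ and $0.992^\theta<0.9938$. Therefore

$$1+0.7\cdot1.025^\theta+0.3\,(0.06^\theta+0.992^\theta)<2.0452<2.0459<2.5^\theta.$$

Every recursive call has argument at least $0.024\,n/L$. By induction, for $H\ge0.024\,n/L$ the expected number of base schedules is at most $(LH/(0.024n))^\theta$. There are fewer additional exact steps than base schedules. ∎

### 3.1 The SVRG-RS Method

A long step amplifies any noise left in the preceding snapshot. To suppress this noise, we let the stepsize decay geometrically within each epoch. Decay in the inner counter was proposed in [6], and step decay is a known device for last iterates of stochastic gradient descent [23].

A *decaying epoch* has $q$ stages of $b$ steps each. Stage $j=0,\dots,q-1$ uses stepsize $T_j/b$, where $T_j=2^{-j}T_0$. The epoch is followed by one exact step of size $T_q=2^{-q}T_0$, which we call stage $q$. Put $T=\sum_{j=0}^qT_j$.

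#### 3.1.1 Convergence Analysis of SVRG-RS

**Lemma 4** *There is an absolute constant $c_0\in(0,1/2]$ with the following property. If $T_q\le1/L$, $qLT/b\le c_0$ and $qT\le c_0A$, then a decaying SVRG epoch with its final exact step advances $A$ to $A+T$.*

*Proof* Constants hidden in $O(\cdot)$ and $\lesssim$ are absolute and independent of $c_0$. Let $z=w_0$, $h_t=v_t-g$, $p_t=\nabla\varphi(w_t)$ and $\varphi_t=E\varphi(w_t)$. Conditional on the past, $h_t$ has mean $p_t$ and second moment at most $2L\varphi(w_t)$. This also holds for the final exact step. All steps satisfy $L\eta_t\le1$, and those before stage $q$ satisfy $L\eta_t\le1/2$.

*Step 1: $\rho\le0$.* Put $\tau_t=\sum_{s<t}\eta_s$, $\xi_t=w_t-z+\tau_tg$ and $Q_t=E\langle g,\xi_t\rangle$. Then

$$\xi_{t+1}=\xi_t-\eta_th_t,\qquad Q_{t+1}-Q_t=-\eta_tE\langle g,p_t\rangle.$$

Since $\varphi(z)=0$, convexity gives $\langle p_t,\xi_t\rangle\ge\tau_t\langle p_t,g\rangle+\varphi(w_t)$. Hence

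$$E\|\xi_{t+1}\|^2-E\|\xi_t\|^2\le2\tau_t(Q_{t+1}-Q_t).$$

Starting from $\xi_0=\xi_1=0$, induction gives $Q_t\ge0$ and $E\|\xi_t\|^2\le2\tau_tQ_t$.

Now use convexity and $EF(w_t)=F(z)-\tau_t\gamma+Q_t+\varphi_t$ to obtain

$$\begin{aligned}E\|w_{t+1}-u\|^2-E\|w_t-u\|^2\le{}&-2\eta_t(F(z)-F(u))+(\tau_{t+1}^2-\tau_t^2)\gamma\\&-2\eta_tQ_{t+1}-2\eta_t(1-L\eta_t)\varphi_t.\end{aligned}$$

The last two terms are nonpositive. Summing over $t$ gives $\rho\le0$.

*Step 2: comparison with exact gradients.* Let $x_j$ be the iterate at the start of stage $j$. Put $y_0=z$, and let $y_{j+1}$ be the result of running stage $j$ from $x_j$ with exact gradients. The actual output is $y_{q+1}$. Define

$$G_j=E\|\nabla F(y_j)\|^2,\qquad N_j=E\|x_j-y_j\|^2/T_j^2,\qquad\mathcal N=\sum_{j=0}^qN_j,$$
$$\Delta=\gamma-\min_{0\le j\le q+1}G_j\ge0,\qquad\Gamma=\Delta+\mathcal N.$$

By Lemma 1,

$$2T_j(F(y_{j+1})-F(y_j))+T_j^2\|\nabla F(y_{j+1})\|^2+\|y_{j+1}-y_j\|^2\le\|x_j-y_j\|^2.\tag{3.5}$$

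Convexity at $y_j$ and completing the square give $G_{j+1}\le G_j+N_j$. Thus

$$D\ge\Delta-\mathcal N=\Gamma-2\mathcal N.\tag{3.6}$$

Written in terms of $\varphi$, (3.5) also gives

$$2T_j\big(E\varphi(y_{j+1})-E\varphi(y_j)\big)+E\|y_{j+1}-y_j+T_jg\|^2\le T_j^2\Gamma.$$

Consequently,

$$E\varphi(y_j)\le T\Gamma/2,\qquad E\|y_{j+1}-y_j+T_jg\|^2\le2T_jT\Gamma.\tag{3.7}$$

*Step 3: the noise in one stage.* Fix $j<q$, put $\eta=T_j/b$, and renumber the steps of stage $j$ from $t=0$. Let $a$ be the conditional expectation of $(y_j-y_{j+2})/(T_j+T_{j+1})$ given the history at the start of the stage. Put $u(\sigma)=y_j-\sigma a$. By (3.7) and convexity,

$$E\|a-g\|^2\lesssim T\Gamma/T_j,\qquad E\varphi(u(\sigma))\le T\Gamma/2\quad(0\le\sigma\le T_j+T_{j+1}).$$

Set

$$\zeta_t=w_t-u(t\eta),\qquad Z_t=E\|\zeta_t\|^2,\qquad B_t=E\langle p_t,\zeta_t\rangle+T\Gamma/2.$$

Convexity gives $B_t\ge\varphi_t\ge0$. Also $Z_0=T_j^2N_j\le T_jT\Gamma$, and $\zeta_{t+1}=\zeta_t-\eta h_t+\eta(a-g)$. Young's inequality and $2L\eta\le1$ give

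$$Z_{t+1}\le(1+1/b)(Z_t-\eta B_t+\eta T\Gamma)+(1+b)\eta^2E\|a-g\|^2.$$

Thus $Z_{t+1}+\eta B_t\le(1+1/b)Z_t+O(\eta T\Gamma)$. Iterating over the $b$ steps,

$$\max_{t\le b}Z_t+\eta\sum_{t<b}B_t\lesssim T_jT\Gamma.\tag{3.8}$$

Exact gradient steps are nonexpansive, and the noise is conditionally centered. Therefore

$$E\|x_{j+1}-y_{j+1}\|^2\le2L\eta^2\sum_{t<b}\varphi_t\lesssim LT_j^2T\Gamma/b.$$

Since $N_0=0$, it follows that $\mathcal N\lesssim(qLT/b)\Gamma$. For small $c_0$ we have $\mathcal N\le\Gamma/3$, and (3.6) gives $D\ge\Gamma/3$.

*Step 4: $\alpha\lesssim qT\Gamma$.* In the same stage, put

$$V=\eta\sum_{t<b}h_t=\zeta_0-\zeta_b+T_j(a-g).$$

By (3.8), $E\|V\|^2\lesssim T_jT\Gamma$. The quantity $Q$ of Step 1 increases over the stage by

$$-E\langle g,V\rangle=E\langle a-g,V\rangle-\eta\sum_{t<b}E\langle a,p_t\rangle.$$

The first term is $O(T\Gamma)$ by Cauchy–Schwarz. Convexity between $w_t$ and $u(t\eta+T_{j+1})$ gives $-T_{j+1}E\langle a,p_t\rangle\le B_t$. By (3.8), the second term is also at most $O(T\Gamma)$.

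Summing over the stages bounds $Q$ at $x_q$ by $O(qT\Gamma)$. Smoothness and nonnegativity of $\varphi$ give

$$E\varphi(x_q)\le2E\varphi(y_q)+LE\|x_q-y_q\|^2\le2T\Gamma.$$

Finally, (3.2) gives $EF(y_{q+1})\le EF(x_q)-T_q(\gamma-\Delta)$. Together these bounds yield $\alpha\lesssim qT\Gamma$.

The increment (3.1) is now at most $C\Gamma\,(O(qT)-C/3)$. This is nonpositive when $qT\le c_0A$ and $c_0$ is small enough. ∎

The SVRG base schedule of reach $H\le n/L$ uses $q=\lceil\log n\rceil$ and $b=\lceil n/q\rceil$. It begins with an exact step of size $\min\{H,1/L\}$. While the current reach $A$ is below $H$, it appends a decaying epoch with

$$T=\min\{c_0A/q,\ c_0b/(qL),\ H-A\}.$$

Lemma 4 applies, since $T_q\le2^{-q}n/L\le1/L$. The first term in the minimum is active $O(q\log n)$ times, the second $O(q^2)$ times, and the third at most once. Epochs have length at most $2n$, so the base schedule uses $O(\log^2n)$ passes.

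Given a budget $M$, *SVRG-RS* redraws $\mathrm{RS}(H)$ until it has at most $M$ passes and then runs it. The redrawing uses no gradients.

**Theorem 2** *There is an absolute constant $K$ with the following property. Under Assumption 1, let $\ell_n=\log^2n$, $M\ge K\ell_n$ and*

$$H=\frac nL\Big(\frac M{K\ell_n}\Big)^{1.28}.$$

*Then SVRG-RS uses at most $M$ passes on every run, and $E\Psi_H(\tilde w;w_*)\le2R^2$. In particular,*

$$E[F(\tilde w)-F(w_*)]\le R^2/H,\qquad E\|\nabla F(\tilde w)\|^2\le2R^2/H^2.$$

*Proof* By Lemma 3, for large enough $K$ the expected number of passes in $\mathrm{RS}(H)$ is at most $\frac K2\ell_n(LH/n)^\theta=M/2$. A draw is therefore accepted with probability at least $1/2$. Before conditioning on acceptance, $E\Psi_H(\tilde w;w_*)\le R^2$. Since $\Psi_H(\cdot\,;w_*)\ge0$, conditioning at most doubles this expectation. ∎

### 3.2 The SARAH-RS Method

For SARAH, a constant stepsize within each epoch suffices. Its estimator is biased, however, so the proof is different.

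#### 3.2.1 Convergence Analysis of SARAH-RS

**Lemma 5** *Let $m=2^q$ with $q\ge1$. Suppose that $\delta:=\eta L\le1/(900(q+1))$ and $T:=m\eta\le A/4$. Then a SARAH epoch of length $m$ with constant stepsize $\eta>0$ advances $A$ to $A+T$.*

*Proof* Let $z=w_0$, and define $v_m$ using one extra sample, for the analysis only. Put

$$g_t=\nabla F(w_t),\qquad e_t=v_t-g_t,\qquad d_t=v_t-v_{t-1},\qquad\Delta_t=\gamma-E\|v_t\|^2,\qquad\Delta=\Delta_m.$$

Cocoercivity of $\nabla f_{i_t}$ gives

$$\|v_{t-1}\|^2-\|v_t\|^2\ge-\langle d_t,v_{t-1}\rangle\ge\|d_t\|^2/\delta.\tag{3.9}$$

Thus $\|v_t\|$ is nonincreasing. As in [2], $e_t$ is a martingale with $e_0=0$, and $E\|e_t\|^2\le\sum_{s\le t}E\|d_s\|^2\le\delta\Delta_t$.

Writing $g_{r+1}=v_r+d_{r+1}-e_{r+1}$ and using (3.9), we get

$$E\langle g_{r+1},v_r\rangle\ge\gamma-\Delta_{r+1}-E\langle e_r,v_r-g\rangle.\tag{3.10}$$

Also $E\langle g,v_r\rangle\le\gamma-\frac12E\|v_r-g\|^2$. Convexity of $\varphi$ and Young's inequality now give

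$$0\le E\varphi(w_t)\le\eta\sum_{r<t}E\langle g-g_{r+1},v_r\rangle\le\eta\sum_{r<t}\Big[(1+\delta)\Delta_t-\tfrac14E\|v_r-g\|^2\Big].$$

Conditional on the history through $v_s$, the rest of the epoch is a SARAH epoch for the functions $f_i+\langle e_s,\cdot\rangle$. The same argument therefore applies from any time $s$, and

$$\sum_{r=s}^{t-1}E\|v_r-v_s\|^2\le5(t-s)(\Delta_t-\Delta_s).\tag{3.11}$$

We pass to the last iterate by comparing averages, in the spirit of [24]. For $0\le j<q$, let $\bar v_j$ be the average of $v_r$ over $m-2^{j+1}\le r<m-2^j$. By (3.11), for $1\le j<q$,

$$E\|\bar v_{j-1}-\bar v_j\|^2\le15(\Delta_{m-2^{j-1}}-\Delta_{m-2^{j+1}}).$$

These bounds sum to at most $30\Delta$. Moreover, $E\|\bar v_{q-1}-g\|^2\le5\Delta$ by (3.11), and $E\|v_m-\bar v_0\|^2\le2\delta\Delta$ by (3.9). Cauchy–Schwarz over the $q+1$ increments gives $E\|v_m-g\|^2\le36(q+1)\Delta$. Hence

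$$D=\Delta+2E\langle v_m-g,e_m\rangle-E\|e_m\|^2\ge\big(1-12\sqrt{(q+1)\delta}-\delta\big)\Delta\ge\Delta/2.$$

By convexity, (3.10) and (3.11),

$$\alpha\le\eta\sum_{r<m}\big(\gamma-E\langle g_{r+1},v_r\rangle\big)\le(1+\sqrt{5\delta})T\Delta\le1.1\,T\Delta.$$

To bound $\rho$, note that $\|w_r-z\|\le r\eta\|g\|$. Convexity then gives

$$\langle g_r,w_r-u\rangle\ge F(z)-F(u)-r\eta\gamma.$$

Since $Ee_r=0$, inequality (3.11) gives

$$E\langle e_r,w_r-u\rangle=-\eta\,E\Big\langle e_r,\sum_{s<r}(v_s-g)\Big\rangle\ge-r\eta\sqrt{5\delta}\,\Delta.$$

Expand $\|w_{r+1}-u\|^2$, use $\|v_r\|^2\le\gamma$, and sum over $r$. This yields $\rho\le\sqrt{5\delta}\,T^2\Delta\le0.1\,T^2\Delta$.

Because $T\le C/5$, the increment (3.1) is at most $(0.44-0.5+0.004)C^2\Delta\le0$. ∎

The SARAH base schedule uses $q=\lceil\log n\rceil$ and $m=2^q$. It begins with an exact step of size $\min\{H,1/L\}$. While the current reach $A$ is below $H$, it appends an epoch with

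$$T=\min\{A/4,\ m/(900(q+1)L),\ H-A\}.$$

It uses $O(\log n)$ passes. *SARAH-RS* is defined like SVRG-RS, using this base schedule. The proof of Theorem 2 gives the following result.

**Theorem 3** *Theorem 2 holds for SARAH-RS with $\ell_n=\log n$.*

### 3.3 Strongly Convex Objectives and Unknown Constants

For strongly convex $F$, the full gradients at the snapshots can be used to test a guess of the Lipschitz constant.

**Algorithm 3.2** One round without problem constants

> **Input:** a point $x$ and an estimate $\Lambda$ from (2.1).
>
> For $r=0,1,\dots$, and for $j=0,\dots,\lceil\log n\rceil+2r$:
> 1. Run SVRG-RS or SARAH-RS from $x$, with budget $M=2^rK\ell_n$ and with $2^j\Lambda$ in place of $L$. Call the output $y$.
> 2. If $\|\nabla F(y)\|\le\|\nabla F(x)\|/2$, return $y$. Otherwise discard it.

**Theorem 4** *Let Assumption 1 hold, let $F$ be $\mu$-strongly convex, and let $0<\epsilon\le1/2$. Put $W=n\ell_n(1+\kappa/n)^{25/32}$.*

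*(a) If $L$ and $\mu$ are known, consecutive runs of SVRG-RS or SARAH-RS achieve $E\|\tilde w-w_*\|^2\le\epsilon R^2$ with $O(W\log(1/\epsilon))$ component gradients.*

*(b) Repeated rounds of Algorithm 3.2 reduce the gradient norm by the factor $\epsilon$ with $O(W\log(n\kappa)\log(1/\epsilon))$ component gradients in expectation.*

*Proof* (a) Strong convexity gives

$$\Psi_H(w;w_*)\ge(1+\mu H+\mu^2H^2)\|w-w_*\|^2.$$

Choose $H=\max\{n/L,2/\mu\}$. Each run costs $O(W)$ and multiplies the expected squared distance by at most $2/7$.

(b) Let $r_*$ be the least $r\ge0$ with $2^{1.28r}\ge16\kappa/n$. For $r\ge r_*$ we have $n4^r\ge\kappa$. Since $\mu\le\Lambda\le L$, one of the guesses $2^j\Lambda$ at level $r$ lies in $[L,2L)$. For that guess $H\ge8/\mu$, so Theorem 2 or 3 gives

$$E\|\nabla F(y)\|^2\le2\|x-w_*\|^2/H^2\le\|\nabla F(x)\|^2/32.$$

By Markov's inequality, level $r$ fails with conditional probability at most $1/8$. It costs $O(2^r\ell_n(\log n+r))$ passes. Summing over $r$, one round has expected cost $O(W\log(n\kappa))$. Each round halves the gradient norm. ∎

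## 4 Comparison with the Best-Tuned Schedules

Fix SVRG or SARAH and a deterministic schedule. Let $\mathcal E$ be the supremum of $E[F(\tilde w)-F(w_*)]/(LR^2)$ over all dimensions, all problems satisfying Assumption 1, and all initial points with $R>0$.

**Theorem 5** *For every $p>p_{\rm sil}$ there is $c_p>0$ with the following property. For both methods and all $n\ge2$, every deterministic nonnegative schedule with at most $M\ge1$ passes satisfies*

$$\mathcal E\ge\frac{c_p}{nM^p}.$$

The proof uses two families of problems. A quadratic placed in a single component limits the number of long steps to $O(M)$. Identical components then show that so few long steps cannot beat the silver exponent. By scaling, we take $L=1$.

**Lemma 6** *Either $\mathcal E\ge1/(4n)$, or all but at most $12M$ steps of the schedule have total size at most $38nM$.*

*Proof* Let $f_1(w)=\lambda w^2/2$ on $\mathbb R$, let $f_i=0$ for $i>1$, and let $\tilde w_0=1$. Take $\lambda$ uniform on $[1/2,1]$.

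An SVRG epoch of length $m$ multiplies the snapshot by

$$P_I(\lambda)=1-\frac\lambda n\sum_{t=0}^{m-1}\eta_t\prod_{s\in I,\ s>t}(1-\lambda\eta_s),\qquad I=\{s:i_s=1\}.$$

For SARAH the same formula holds with $s<t$ and $I=\{s:i_{s+1}=1\}$. We add a dummy sample $i_0$ or $i_m$, so that $I$ contains each index of $\{0,\dots,m-1\}$ independently with probability $1/n$. Reversing the indices within each epoch reduces the SARAH case to the SVRG case.

For a polynomial $P$, put $\mathcal G(P)=\exp E_\lambda\ln|P(\lambda)|$. This quantity is multiplicative. For every complex $r$ we have $\mathcal G(\lambda-r)\ge1/(4e)>1/11$, because the minimum occurs at $r=3/4$.

Let $J=\{s:\eta_s>0,\ \sum_{t<s}\eta_t\ge n\}$. If $\emptyset\ne I\subseteq J$, then $P_I$ has degree $|I|+1$, and its leading coefficient has magnitude at least $\prod_{s\in I}\eta_s$. For $I=\emptyset$, either $P_I\ge1/2$ on $[1/2,1]$ or its slope has magnitude at least $1/2$. Thus, for every $I\subseteq J$,

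$$\mathcal G(P_I)\ge\frac1{22}\prod_{s\in I}\frac{\eta_s}{11}.$$

Each such set has probability at least $n^{-|I|}4^{-m/n}$. Jensen's inequality in $\lambda$ and independence of the epochs give

$$E\tilde w^2\ge\prod_k\Big[\frac{4^{-m_k/n}}{484}\prod_{s\in J_k}\Big(1+\frac{(\eta_s^k)^2}{121n}\Big)\Big]\ge e^{-7M}\prod_k\prod_{s\in J_k}\Big(1+\frac{(\eta_s^k)^2}{121n}\Big).$$

If the last expression is at least $1$, then $EF(\tilde w)\ge1/(4n)$ for some $\lambda$.

Otherwise, the inequality $\ln(1+x)\ge\ln2\cdot\min\{x,1\}$ gives

$$\sum_k\sum_{s\in J_k}\min\{(\eta_s^k)^2/(121n),1\}\le11M.$$

So at most $11M$ of these steps exceed $11\sqrt n$. The others number at most $nM$, and their squares sum to at most $1331nM$. By Cauchy–Schwarz, their total size is at most $37nM$.

In each epoch, the positive steps outside $J$, except the last of them, have total size below $n$. There are at most $M$ epochs, which completes the count. ∎

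*Proof of Theorem 5* We may assume that $p<2$ and that the second alternative of Lemma 6 holds. Among the exceptional steps, let $b_1,\dots,b_k$ be those exceeding $2$, so $k\le12M$. All other steps together have total size at most $50nM$. Let $\sigma_0,\dots,\sigma_k$ be their sums before, between and after the $b_i$.

Take all components equal. Both methods then reduce to gradient descent with the given stepsizes. Put $c=4^p-2^{p+1}$, which exceeds $1$ because $p>p_{\rm sil}$, and take $a$ from Theorem 1. Define

$$\omega=\Big(\sum_{j=0}^k(a+\sigma_j)^{1/p}\Big)^p\le(k+1)^{p-1}\sum_{j=0}^k(a+\sigma_j)=O_p(nM^p).$$

Apply Lemma 7 of the Appendix with $\beta_i=b_i-2$, with $T_j=a+\sigma_j$ for $j<k$, and with $T_k=a+\sigma_k+\omega$. It provides a set of cuts with cost $U\le2^p\omega\le4\omega$.

Select the corresponding steps in Theorem 1. Since $a\ge2$, each piece has length at least $a+s$, where $s$ is the sum of its unselected steps. The last piece has length $X\ge\omega+1+s$, so $X^2\ge4\omega(1+s)$. Theorem 1 therefore gives

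$$\mathcal E\ge\frac{\omega}{2U^2}\ge\frac1{32\,\omega}.\qquad∎$$

The exponent in Theorem 5 cannot be lowered, even if powers of $\log n$ are conceded. Indeed, Lemma 2 with $A=B$ and $S=(\sqrt2-1)A$, applied recursively to the base schedules, gives deterministic schedules with exponent $p_{\rm sil}$.

Taking $p=1.272$ and comparing with Theorems 2 and 3 gives the separation.

**Corollary 1** *Let $M\ge K\ell_n$. Over the problems of Assumption 1, every deterministic nonnegative schedule with at most $M$ passes has worst-case expected error at least*

$$c\,M^{0.008}/\ell_n^{1.28}$$

*times that of the corresponding method, SVRG-RS or SARAH-RS, with the same budget. Here $c>0$ is an absolute constant.*

## 5 Conclusion

On smooth convex finite sums, the best nonnegative function of the iteration counters gives SVRG and SARAH exactly the silver exponent in the number of passes. Random stepsizes give both methods a strictly larger exponent. For strongly convex problems, a secant estimate and an acceptance test remove the need to know $L$ and $\mu$.

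We have not determined the optimal exponent for random stepsizes, and we did not optimize the value $1.28$. Our lower bound concerns the expected last-iterate error on convex problems. It does not cover rules that react to observed gradients, and we have not proved a strongly convex counterpart.

## A Appendix

Consider a sequence of positive numbers $T_0,\beta_1,T_1,\dots,\beta_k,T_k$. A set of *cuts* $I\subseteq\{1,\dots,k\}$ deletes the entries $\beta_i$ with $i\in I$, leaving $|I|+1$ pieces. The *length* of a piece is the sum of its entries. The *cost* of $I$ is the product of these lengths and of the factors $c/\beta_i$, $i\in I$.

The next lemma adapts the extremal argument of [11, 12] to unequal $T_j$.

**Lemma 7** *Let $p_{\rm sil}<p<2$ and $c=4^p-2^{p+1}$. Then the minimum cost $U$ satisfies $U^{1/p}\le\sum_jT_j^{1/p}$.*

*Proof* For $0<t<1$,

$$\frac{1-t^p-(1-t)^p}{t(1-t)}=p(p-1)\int_0^1\!\!\int_0^1(tx+(1-t)y)^{p-2}\,dx\,dy.$$

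The right side is convex in $t$ and symmetric about $1/2$, so it is smallest at $t=1/2$. Since $t(1-t)\le1/4$, it follows that $1-t^p-(1-t)^p\ge c\,t^p(1-t)^p$. By homogeneity, for positive $x,y,z$,

$$z(z-x-y)=cxy\quad\Longrightarrow\quad z^{1/p}\le x^{1/p}+y^{1/p}.\tag{A.1}$$

We use induction on $k$. The case $k=0$ is trivial.

Suppose first that some nonempty proper subset $I$ is optimal. No piece benefits from further cuts, so its length $X$ equals its own minimum cost. By induction, $X^{1/p}$ is at most the sum of $T_j^{1/p}$ over that piece. Replace each piece by the single entry $X$. The new sequence has $|I|<k$ possible cuts, and every set of them has the same cost as in the original sequence. A second use of the induction hypothesis proves the claim.

Otherwise, we deform the $\beta_i$ continuously without decreasing $U$. We stop as soon as a nonempty proper subset becomes optimal, since the preceding case then applies.

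- If only $\emptyset$ is optimal, increase $\beta_1$. The cost of $\{1\}$ tends to zero, so a tie occurs.
- If only the full set is optimal, decrease $\beta_1$. The cost of the full set tends to infinity while that of $\emptyset$ stays bounded, so a tie occurs.

It remains to treat a tie between $\emptyset$ and the full set, with common cost $z$. For $k=1$, this tie means $z(z-T_0-T_1)=cT_0T_1$, and (A.1) applies.

For $k\ge2$, increase $z$ and preserve the tie by changing only $\beta_1$ and $\beta_2$. This requires $\beta_1+\beta_2=z-\text{const}$ and $\beta_1\beta_2=\text{const}/z$. These equations have positive solutions that vary continuously, because the sum increases and the product decreases. The larger of the two tends to infinity, so the cost of cutting at that entry alone tends to zero. Hence a nonempty proper subset eventually becomes optimal. ∎
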